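\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\fr}{\mathrm{f}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\curl}{curl}

\title[Dry Friction]{Dry Friction from the Cone of Monotone Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the time discretization of pressureless gas dynamics by projection
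onto monotone maps can fail to produce a weak solution in every dimension
$d\ge2$, even for smooth data. The stress from the polar cone acts in the limit
as dry friction with coefficient one. For the iterated projection and a class of
rotating planar flows, we find the sharp threshold at which the first shock slips
and the limit ceases to be a weak solution.
\end{abstract}

\maketitle \tableofcontents

\section{Introduction}

In dimension $d=1$, the pressureless gas dynamics equations
\begin{equation}\label{E:PGD}
  \left.\begin{array}{r}
  \partial_t\varrho+\nabla\cdot(\varrho\bv)=0\\[0.4em]
  \partial_t(\varrho\bv)+\nabla\cdot(\varrho\bv\otimes\bv)=0
  \end{array}\right\}
  \quad\text{in $[0,\infty)\times\R^d$}
\end{equation}
are solved by a projection. As shown in \cite{NS}, one obtains the sticky
particle solution by moving all particles freely and projecting the resulting map
onto the cone of monotone maps; see \cite{BGSW} for the case with forces.

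This cone is available in any dimension. Given a probability measure $\varrho$
with finite second moments, let $\K_\varrho$ be the set of
$\bff\in L^2(\varrho;\R^d)$ such that $(\bff(x)-\bff(x'))\cdot(x-x')\ge0$ for all
$x,x'$ in a set of full measure. Cavalletti and Westdickenberg \cite{CW} proved
that elements of the polar cone are divergences of positive semidefinite matrix
measures. The force exerted by the projection $\Pi_\varrho$ onto $\K_\varrho$ is
therefore a stress. On this fact rests the variational time discretization of
Cavalletti, Sedjro, and Westdickenberg \cite{CSW}. Without pressure, and with
timestep $\tau>0$, it reads
\begin{equation}\label{E:SCHEME}
\begin{gathered}
  \bt_n:=\Pi_{\varrho_n}(\id+\tau\bv_n),\qquad
  \varrho_{n+1}:=\bt_n\#\varrho_n,\\
  \varrho_{n+1}\bv_{n+1}:=\bt_n\#\Big(\big(\bv_n
     +\tfrac{\theta}{\tau}(\bt_n-\id-\tau\bv_n)\big)\varrho_n\Big).
\end{gathered}
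\end{equation}
Here $\#$ is the push-forward. The value $\theta=3/2$ is the one in \cite{CSW},
where it comes from minimizing the acceleration. The value $\theta=1$ amounts to
iterating the projection formula of \cite{NS}.

It is proved in \cite{CSW} that the scheme converges along subsequences to
measure-valued solutions, and to sticky particle solutions if $d=1$. This leaves
open whether the limit solves \eqref{E:PGD} when $d\ge2$. Bressan and Nguyen
\cite{BN} found nonsmooth data without a sticky solution, but this does not
exclude convergence to a weak one. Bianchini and Daneri \cite{BD} showed that, for
data generic in the weak topology, dissipative schemes converge to a free flow
without collisions. Radial flows without swirl have a unique entropy solution;
see \cite{CHT}.

In this paper we answer the question in the negative and identify what the scheme
computes instead. For $d\ge2$ and $1\le\theta<2$ we give smooth data for which no
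limit is a weak solution (Theorem~\ref{T:VIRIAL}). For $\theta=1$ and rotating
planar flows we show that the limits obey Coulomb's law of dry friction, with
coefficient one (Theorem~\ref{T:FRICTION}). For a class of such flows that is open
under symmetric perturbations, we then prove a dichotomy
(Theorem~\ref{T:SLIP}). Past the first shock, every limit is a sticky weak solution
if the modulus of the vorticity is smaller than the spectral gap of the velocity
gradient, and no limit is a weak solution if it is larger.

The heuristic reason is as follows. A map with gradient
$\left(\begin{smallmatrix}j&0\\-2\mu&1\end{smallmatrix}\right)$ is monotone only
if $\mu^2\le j$, so a sheared layer cannot be flattened. If $\mu^2=j$, the stress
points along the null vector $(1,\mu)$ of the symmetric part of the gradient. A
layer of steady thickness has $j=1$, and so its shear stress equals its normal
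stress. The layer disappears as $\tau\to0$, but this ratio remains. Our main tool
is a maximum principle which gives $|\mu|\le1+O(\tau)$ whenever one projection
follows another.

A related effect is built on purpose into Anitescu's scheme for rigid bodies
\cite{An}, where a convex constraint models friction at the price of a gap of
order $\tau$. Our first example uses linear velocity fields, a classical device in
gas dynamics; see \cite{Dy}.

\section{The Main Results}

We write $\langle A,B\rangle:=\operatorname{tr}(AB^{\mathrm T})$ for matrices and
$\|A\|$ for the induced norm. For a function $f$ on an interval we denote by
$f_+$, $\osc f$, $\Var f$, and $df$ its positive part, oscillation, variation, and
Stieltjes measure, and we put $N(f):=\sup|f|+\Var f$. A map $\bt\in\K_\varrho$
equals $\Pi_\varrho\bh$ if and only if
\begin{equation}\label{E:POLAR}
  \int(\bt-\bh)\cdot\bff\,d\varrho\ge0
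  \quad\text{for all $\bff\in\K_\varrho$, with equality for $\bff=\bt$.}
\end{equation}
We call $(\varrho,\varrho\bv)$ a \emph{limit} on $[0,T]$ if, along some sequence
$\tau\to0$, the measures $(\varrho_n,\varrho_n\bv_n)$ with
$n=\lfloor t/\tau\rfloor$ converge narrowly to it for a.e.\ $t$. Testing with $x$,
one sees that compactly supported weak solutions of \eqref{E:PGD} satisfy
$\frac{d}{dt}\int x\cdot\bv\,d\varrho=\int|\bv|^2\,d\varrho$.

\begin{theorem}[Virial Defect]\label{T:VIRIAL}
Let $d\ge2$ and $1\le\theta<2$. There exist a smooth, compactly supported initial
density, a linear initial velocity, and times $0<t_0<T$ such that limits of
\eqref{E:SCHEME} on $[0,T]$ exist, are compactly supported, and all satisfy
$$
  \frac{d}{dt}\int x\cdot\bv\,d\varrho\ge\int|\bv|^2\,d\varrho+\frac18
  \quad\text{in $(t_0,T)$.}
$$
In particular, no limit is a weak solution of \eqref{E:PGD}.
\end{theorem}

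In \cite{CSW} the last relation in \eqref{E:SCHEME} is phrased as a projection of
the velocity onto a tangent cone. In our example the maps $\bt_n$ are linear and
invertible, so this projection has no effect.

For the next two results let $d=2$ and $\theta=1$. We assume that the initial
density $\bar\varrho$ is smooth, radial, and positive exactly in an open annulus
$A$ with $0\notin\bar A$. The initial velocity $\bar\bv$ is smooth, commutes with
rotations, and has angular momentum $x\times\bar\bv>0$ on $\bar A$. Let
$t_*<\infty$ be the first time at which $\det(\boldsymbol1+tD\bar\bv)$ vanishes
somewhere on $\bar A$.

We label circles by the mass $y\in[0,1]$ they initially enclose. Let $r_n(y)$ be
the radius at step $n$. Let $u_n(y),w_n(y)$ be the radial and tangential
components, at the point of arrival, of the velocity $(\bt_{n-1}-\id)/\tau$ with
which the circle has arrived. The components of $\bv_n$ are their averages over
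the level sets of $r_n$.

\begin{theorem}[Friction Law]\label{T:FRICTION}
There is $T>t_*$ such that every sequence $\tau\to0$ has a subsequence along which
$(r_n,u_n,w_n)$, $n=\lfloor t/\tau\rfloor$, converges in $L^1(0,1)$ for all
$t\in[0,T]$. The limit satisfies
\begin{equation}\label{E:COULOMB}
  \partial_tr=u,\qquad
  \partial_tu+\partial_yP=\frac{w^2}{r},\qquad
  \partial_tw+\partial_yS=-\frac{uw}{r},\qquad |S|\le P,
\end{equation}
with finite measures $P,S$ on $[0,T]\times[0,1]$. The corresponding limit
$(\varrho,\varrho\bv)$ is a weak solution of \eqref{E:PGD} if and only if $w(t)$
is a function of $r(t)$ for a.e.\ $t$.
\end{theorem}

\begin{theorem}[Stick and Slip]\label{T:SLIP}
Assume in addition that at time $t_*$ the determinant vanishes only on one circle
$\{|x|=R_*\}\subset A$. On this circle, assume that $D\bar\bv$ has eigenvalues
$\lambda_1=-1/t_*<\lambda_2$, that $\lambda_1''(R_*)>0$, and that
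$\omega:=\curl\bar\bv<0$. If $T-t_*>0$ is small, then every limit has the following
structure. There is an increasing family of nondegenerate intervals $K_t$,
$t_*<t<T$, such that $r(t)$ and $u(t)$ are constant in $K_t$, while all other
labels have moved freely up to time $t$. Moreover:
\begin{enumerate}
\item If $|\omega|<\lambda_2-\lambda_1$, then $w(t)$ is constant in $K_t$. The
limit is a weak solution of \eqref{E:PGD}, in which particles that meet stay
together.
\item If $|\omega|>\lambda_2-\lambda_1$, then $S=P$ and $w(t)$ is strictly
decreasing in $K_t$. The limit is not a weak solution on any time interval that
extends beyond $t_*$.
\end{enumerate}
\end{theorem}

Both cases occur. Prescribe $r=1+\xi^3$, $u=-\xi$, $rw=1-k\xi$ for small $|\xi|$,
and run the free flow backwards for a short time. The resulting data have
$|\omega|/(\lambda_2-\lambda_1)=k$. We do not claim that the limit is unique, and
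we have not proved Theorem~\ref{T:SLIP} for $\omega>0$, or the last two theorems
for $\theta\neq1$.

\subsection{Proof of Theorem~\ref{T:VIRIAL}}

\textbf{Step 1.} Let $\nu$ be a smooth, compactly supported, radial probability
density on $\R^2$ with covariance $\boldsymbol1$. Consider the state
$\varrho=G\#\nu$, $\bv(Gy)=Vy$, where $G,V$ are matrices with $\det G>0$. Let
$G^+=G+\tau\tilde V$ be the projection of $G+\tau V$ onto the cone of matrices $H$
for which $G^{\mathrm T}H$ has positive semidefinite symmetric part. Then
$$
  \tilde V=V+F,\qquad F=GM,\qquad \langle F,G^+\rangle=0,\qquad\|F\|\le\|V\|,
$$
with $M$ symmetric and positive semidefinite. If $\bff$ is monotone, then so is
$\hat\bff:=G^{\mathrm T}\bff\circ G$. Pairing $y$ with its mirror image in
$b^\perp$, we find $\int(b\cdot y)(b\cdot\hat\bff(y))\,d\nu\ge0$ for every vector
$b$. Hence $\int Fy\cdot\bff(Gy)\,d\nu\ge0$, and by \eqref{E:POLAR} the transport
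map is $G^+G^{-1}$. If $\det G^+>0$, the next state is given by $G^+$ and
$V^+:=V+\theta F$.

For $d>2$ we multiply $\varrho$ by a smooth, compactly supported density in the
other variables, with zero velocity in these directions. Then \eqref{E:POLAR}
holds by Fubini's theorem. It therefore suffices to treat $d=2$.
\medskip

\textbf{Step 2.} We start from $G_0:=\operatorname{diag}(1,\eps^2)$ and
$V_0:=-\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Constants depend
only on $\theta$, and we choose $\tau\ll\eps\ll T\ll1$. With
$J:=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, let
$$
  g:=\tau^{-1}\det G,\quad s:=\langle\cof G,V\rangle,\quad
  c:=\langle GJ,V\rangle,\quad \xi:=(c+s-2g)_+ .
$$
We define $\tilde s,\tilde c$ likewise with $\tilde V$ in place of $V$. Note that
$\cof G$ and $GJ$ are orthogonal and have norm $\|G\|$. We will show by induction
that, up to time $T$,
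\begin{equation}\label{E:IND}
  g>0,\qquad \|G-G_0\|+\|V-V_0\|\le\tfrac1{20},\qquad |s|,\xi\le3\eps .
\end{equation}
This holds initially, and it places $c$, $-\det V$, and $\|G\|^2$ in $[1/2,2]$.

We have $G^{\mathrm T}G^+=E+\frac\tau2\tilde cJ$ with $E$ symmetric, positive
semidefinite, and nonzero. Taking determinants, we get
\begin{equation}\label{E:GAP}
  4gg^+\ge\tilde c^2,\qquad g^+=g+\tilde s+O(\tau).
\end{equation}
If $F=0$, put $p:=0$ and $\mu:=1$. If $F\ne0$, then $\langle M,E\rangle=0$ shows
that $E$ has rank one and that $M$ is a positive multiple of $\cof E$. With
$\mu:=\tilde c/(2g)$ and some $p>0$, this gives
$$
  F=p\|G\|^{-2}(\cof G^+-\mu GJ),\qquad g^+=\mu^2g .
$$
In particular, $p$ is bounded. In both cases
\begin{equation}\label{E:SC}
\begin{aligned}
  \tilde s&=s+p+O(\tau p), & s^+&=s+\theta p+2\tau\det V+O(\tau\|F\|),\\
  \tilde c&=c-\mu p+O(\tau p), & c^+&=c-\theta\mu p+O(\tau).
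\end{aligned}
\end{equation}

Suppose that $F\neq0$. Then $c=\mu(2g+p)+O(\tau)$, so $\mu>0$, and
$\tilde s=(\mu^2-1)g+O(\tau)$. If $\mu\le1$, it follows that $p\le|s|+C\tau$, hence
$2g\ge\tilde c\ge1/4$ and $(1-\mu^2)g\le|s|+C\tau$. If $\mu>1$, then
$$
  (\mu^2+2\mu-1)g\le c+s+C\tau\le2g+\xi+C\tau,
$$
hence $(\mu^2-1)g\le\xi+C\tau$, and $2g\ge c+s-\xi\ge1/4$. In either case
\begin{equation}\label{E:CONTACT}
  s+p\le\xi+C\tau,\qquad p+|\mu-1|\le C(|s|+\xi+\tau),\qquad
  g\le C,\qquad\|F\|\le Cp .
\end{equation}

Whether or not $F$ vanishes, we thus have $\tilde c>0$ and $g^+>0$. From
\eqref{E:GAP} we get $\tilde c\le g+g^+$, so $\tilde c+\tilde s\le2g^++C\tau$.
Therefore
\begin{equation}\label{E:XI}
  \xi^+\le(\theta-1)|1-\mu|p+C\tau\le C\eps p+C\tau .
\end{equation}

\textbf{Step 3.} Let $\Delta:=s^2-4\det G\det V$ be the discriminant of
$t\mapsto\det(G+tV)$. It does not change if a multiple of $V$ is added to $G$, so
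$\Delta^+=\Delta$ if $F=0$. Otherwise $\det G=O(\tau)$ and
$G^+=G+\tau V^++O(\tau p)$. With $\gamma:=\theta(2-\theta)>0$ we obtain
\begin{align*}
  \Delta^+-\Delta&=2\theta p(s+p)-\gamma p^2+O(\tau p)\\
  &\le-\tfrac\gamma2p(p+|s|)+8p\xi+C\tau p,
\end{align*}
where we used \eqref{E:CONTACT} and $p+|s+p|\ge(p+|s|)/2$. Put
$\Lambda:=\Delta+256\xi^2/\gamma$. Young's inequality and \eqref{E:XI} yield
$$
  \Lambda^+\le\Lambda-\tfrac\gamma4p(|s|+\xi)+C\tau(p+\tau).
$$
Since $\sqrt\Lambda\le|s|+C\xi+C\sqrt\tau$ whenever $p>0$, there is $\kappa>0$ with
\begin{equation}\label{E:LYAP}
  \Lambda^+\le\Lambda-\kappa p\sqrt\Lambda+C\sqrt\tau\,p+C\tau^2 .
\end{equation}

Summing the equation for $s^+$ in \eqref{E:SC}, and using $|s^+|\le C\eps$, we find
$\sum p\le C(\eps+T)$. This gives the second bound of \eqref{E:IND} at the next
step. Then \eqref{E:LYAP} gives
$(s^+)^2+(\xi^+)^2\le\Lambda^+\le4\eps^2+C\sqrt\tau$, which completes the
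induction.

Now fix $\eta>0$ and let $\tau$ be small. As long as $\Lambda\ge\eta^2$, we have
$\sqrt{\Lambda^+}\le\sqrt\Lambda-\kappa p/4+C\tau^2/\eta$, and hence
$\sum p\le C\eps$. But \eqref{E:SC} and $\det V\le-1/2$ show that the elapsed time
is at most $3\sum p+3\eps$. So $\Lambda$ drops below $\eta^2$ before a time
$t_0=C\eps<T$, and by \eqref{E:LYAP} it stays below $\eta^2+C\sqrt\tau$ afterwards.
We conclude that $\Lambda\to0$ uniformly on $[t_0,T]$.
\medskip

\textbf{Step 4.} Since $\sum\|F\|\le C$, Helly's theorem provides limits $G(t)$ and
$V(t)=\dot G(t)$ along a subsequence of any sequence $\tau\to0$. The identity
$\langle G^+,V^+\rangle=\langle G,V\rangle+\tau\langle\tilde V,V\rangle$ becomes
$\frac d{dt}\langle G,V\rangle=\|V\|^2$.

For $t\ge t_0$ the matrix $G$ has rank one. Let $b$ be a unit vector in its kernel.
By the symmetry of $\nu$, the limit velocity is $\bv(Gy)=V(y-(b\cdot y)b)$. Thus
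$$
  \int x\cdot\bv\,d\varrho=\langle G,V\rangle,\qquad
  \int|\bv|^2\,d\varrho=\|V\|^2-|Vb|^2 .
$$
Finally, $GJ=(GJb)\otimes b$, so $1/2\le c\le\|G\|\,|Vb|$ and $|Vb|^2\ge1/8$.
\qed
\medskip

On $(t_0,T)$ we have $s\to0$ and $\mu\to1$, so \eqref{E:SC} also identifies the
limit dynamics:
$$
  \ddot G=-2\det\dot G\;\|G\|^{-2}(\cof G-GJ).
$$
The term $\cof G$ is the normal force of the constraint $\det G\ge0$, and $-GJ$ is a
tangential force of the same size. Thus the friction coefficient is one for
$\theta=3/2$ as well.

\subsection{A Maximum Principle}

We now study a single rotating step. Let $r\colon[0,1]\to[1/R,R]$ be continuous and
nondecreasing, and put $\sigma:=-1/r^2$. In complex notation, a pair of functions
$(a,\beta)$ of $y$ describes the transport
$$
  re^{i\phi}\longmapsto(a+ir\beta)e^{i\phi}.
$$
Minimizing over the angle between two points, we see that this relation is monotone
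if and only if $a\ge0$ and
\begin{equation}\label{E:TWO}
  \big(\beta(y_2)-\beta(y_1)\big)^2\le
  \big(a^2(y_2)-a^2(y_1)\big)\big(\sigma(y_2)-\sigma(y_1)\big)
  \quad\text{for all $y_1,y_2$.}
\end{equation}
We call the pair \emph{admissible} if, in addition, $a$ is nondecreasing on the
level sets of $r$. Equivalently, $a\ge0$ and
$$
  d\beta=\gamma\,d\sigma,\qquad d(a^2)=\gamma^2\,d\sigma+dk
$$
for some function $\gamma$ and some measure $dk\ge0$. Admissible pairs form a closed
convex cone in $L^2$. The new radius $r_+^2:=a^2+r^2\beta^2$ is nondecreasing,
because $d(r_+^2)=(\gamma+r^2\beta)^2d\sigma+dk$.

In the following, $(a_-,\beta_-)$ stands for the inverse of the previous transport.

\begin{proposition}\label{P:MAX}
Let $(a_-,\beta_-)$ be admissible and continuous on $[0,1]$. Put $a_0:=2r-a_-$,
$\beta_0:=-\beta_-$, and $\eps:=N(a_0-r)+N(\beta_0)$. Let $(a,\beta)$ minimize
$$
  \int_0^1(a-a_0)^2+r^2(\beta-\beta_0)^2\,dy
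$$
among admissible pairs. If $\eps$ is small, depending on $R$, then $(a,\beta)$ is
continuous, is constant on the level sets of $r$, and satisfies
\begin{equation}\label{E:BV}
  N(a-r)+N(\beta)\le\eps+C\eps^2,
\end{equation}
with $C=C(R)$. The functions
$$
  \pi(y):=\int_y^1\Big(1-\frac{a_0}{a}\Big),\qquad
  L(y):=\int_y^1r^2(\beta-\beta_0)
$$
vanish at $y=0$, and $\pi\ge0$. At interior zeros of $\pi$ we have
$(a,\beta)=(a_0,\beta_0)$. On each component $I$ of the \emph{contact set}
$\{\pi>0\}$ we have $dk=0$, $\gamma=-L/\pi$, and
\begin{equation}\label{E:MAX}
  |L|\le(1+C\eps)r^2\pi,\qquad
  \osc_Ir\le C\big(\Var_I(a_0-r)+\Var_I\beta_0\big).
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1.} Truncating $\beta$ preserves \eqref{E:TWO}, so $|\beta|\le\eps$.
Adding a positive constant to $a^2$ on $(y,1)$ is an admissible variation. For $y=0$
it shows that $a>0$ on $(0,1)$ and that $a_0/a$ is integrable. For general $y$ it
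gives $\pi(y)\ge0$. Adding a constant to $\beta$ gives $L(0)=0$. Varying $dk$ and
$\gamma$ on compact subsets of $(0,1)$, we obtain
\begin{equation}\label{E:KKT}
  \pi\,dk=0,\qquad L=-\gamma\pi\quad\text{$d\sigma$-a.e.}
\end{equation}
If $\inf a>0$, we may also subtract a constant from $a^2$, and then $\pi(0)=0$.

The function $a$ is bounded. Otherwise $\pi\ge(1-y)/2$ and $|L|\le C(1-y)$ near
$y=1$. There $dk=0$ and $\gamma$ is bounded, by \eqref{E:KKT}, which is a
contradiction.

At an interior zero $y$ of $\pi$, the one-sided derivatives of $\pi$ show that
$a(y+)\le a_0(y)\le a(y-)$. By \eqref{E:KKT}, jumps of $a$ can only occur at such
points. Hence $a$ is continuous, and $a=a_0$ at interior zeros of $\pi$. By
\eqref{E:TWO}, $\beta$ is continuous and is constant on each level set of $r$. On
such a set, $a$ can only increase where it equals the nonincreasing function $a_0$.
So $a$ is constant there too.
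\medskip

\textbf{Step 2.} Let $I$ be an interval and $m\ge\sup_Ira\sqrt{a_-/a_0}$. We claim
that $|L|\le m\pi$ holds in $I$ if it holds at the endpoints. By the symmetry
$(\beta,\beta_-)\mapsto(-\beta,-\beta_-)$, it suffices to consider $D:=L-m\pi$. Put
$$
  \Phi:=\frac{D'}{r^2}=-\beta-\beta_-+\frac m{r^2}\Big(1-\frac{a_0}a\Big).
$$
We use $2\,dr=r^3d\sigma$, $2a\,da\ge\gamma^2d\sigma$, and
$2a_-da_-\ge\gamma_-^2d\sigma$ to get
$$
  d\Phi\ge\bigg[-\gamma-m+\frac{m(a_0-r)}a+\frac{ma_0\gamma^2}{2r^2a^3}
   +\Big(\frac{m\gamma_-^2}{2r^2aa_-}-\gamma_-\Big)\bigg]d\sigma .
$$
On $\{D>0\}$ we have $-\gamma>m$ $d\sigma$-a.e., by \eqref{E:KKT}. The term in
parentheses is at least $-r^2aa_-/(2m)$. With $\kappa:=m/(ra)$ and
$2(a_0-r)=a_0-a_-$, the bracket is therefore at least
$$
  \frac r2\Big(\kappa(a_0-a_-)+\kappa^3a_0-\frac{a_-}\kappa\Big)
  =\frac r2\Big(\kappa+\frac1\kappa\Big)(\kappa^2a_0-a_-)\ge0 .
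$$
Thus $D'/r^2$ is nondecreasing on each component of $\{D>0\}\cap I$. This is
impossible for a positive function that vanishes at both ends, and the claim follows.

Taking $I=[0,1]$, we see that $L=0$ on $\{\pi=0\}$. At interior zeros of $\pi$ we
also have $\pi'=0$, hence $L'=0$ and $\beta=\beta_0$. We can now apply the claim to
each component $I$ of the contact set, and obtain
\begin{equation}\label{E:GAMMA}
  |\gamma|\le\sup_Ira\sqrt{a_-/a_0}\quad\text{in $I$.}
\end{equation}

\textbf{Step 3.} We will use the following fact. Let $f,f_0$ be continuous on an
interval. Let $H$ vanish at its endpoints, with $H'$ equal to $f_0-f$ times a
positive function. Suppose that $f$ is nonincreasing on the components of $\{H>0\}$
and nondecreasing on those of $\{H<0\}$. Then $\sup|f|\le\sup|f_0|$ and
$\Var f\le\Var f_0$.

Indeed, $H\le0$ at the left endpoint of any component of $\{f>c\}$, and $H\ge0$ at
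the right one. So $f_0>c$ somewhere in that component. The same argument applies to
$\{f<c\}$. Hence $f_0-c$ changes sign at least as often as $f-c$, and we integrate
in $c$.

With $H=L$ we get $N(\beta)\le N(\beta_0)$, and also
$\Var_I\beta\le\Var_I\beta_0$ for each component $I=(y_1,y_2)$ of the contact set.
By \eqref{E:GAMMA},
$$
  \osc_I(a^2)=\int_I\gamma^2\,d\sigma\le C\sup_Ia\,\Var_I\beta_0,
  \quad\text{so}\quad\osc_Ia\le C\Var_I\beta_0 .
$$
Since $\pi(y_2)=0$, we have $a(y_2)\ge a_0(y_2)$. Therefore $a(y_1)>0$, and Step~1
shows that $\pi(0)=0$. Now $\pi(y_1)=0$ gives $a(y_1)\le a_0(y_1)$. Consequently
$$
  \osc_Ir\le\osc_Ia+\Var_I(a_0-r),
$$
which is the second bound in \eqref{E:MAX}. It follows that $r,a,a_0,a_-$ are all
within $C\eps$ of a single number on $I$. Then \eqref{E:GAMMA} gives the first bound.

On the contact set we have $da=\gamma^2dr/(ar^3)\le(1+C\eps)\,dr$, and the
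$dr$-measure of this set is at most $C\eps$. Let
$e(y):=C\eps\int_0^y\mathbf 1_{\{\pi>0\}}\,dr$, so that $N(e)\le C\eps^2$. The above
fact, applied to $H=\pi$, $f=a-r-e$, and $f_0=a_0-r-e$, proves \eqref{E:BV}.
\end{proof}

\subsection{Proof of Theorem~\ref{T:FRICTION}}

\textbf{Step 1.} The projection is unique, so it commutes with rotations. We apply
Proposition~\ref{P:MAX} with $r=r_n$, $a_0=r+\tau u_n$, $\beta_0=\tau w_n/r$. The pair
$(a_-,\beta_-)$ describes the inverse of the previous transport, or
$\id-\tau\bar\bv$ if $n=0$, and so it is monotone. For $n\ge1$ the product $r_na_-$
equals the nondecreasing function $ra$ of the previous step, so the pair is
admissible. The minimizer is constant on the level sets of $r_n$, and among such
pairs, averaging $(u_n,w_n)$ over these sets changes the functional only by a
constant. Hence the minimizer describes $\bt_n$.

Write $a=r_n+\tau\tilde u_n$ and $\beta=\tau\tilde w_n/r_n$. Then
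\begin{equation}\label{E:TRANSPORT}
  r_{n+1}^2=a^2+r_n^2\beta^2,\qquad
  \tau u_{n+1}=r_{n+1}-\frac{r_na}{r_{n+1}},\qquad
  r_{n+1}w_{n+1}=r_n\tilde w_n .
\end{equation}
The pair $(\tau u_{n+1},\tau w_{n+1}/r_{n+1})$ differs from $(a-r_n,\beta)$ by a
smooth function of $(r_n,a-r_n,\beta)$ that vanishes to second order in the last two
variables. So $B_n:=N(u_n)+N(w_n/r_n)$ satisfies $B_{n+1}\le B_n+C\tau B_n^2$, by
\eqref{E:BV}.

Fix $\delta>0$. Up to time $t_*-\delta$ the velocity of the free flow is Lipschitz
continuous, so the scheme coincides with that flow if $\tau$ is small. The free flow
stays away from the origin, and its $B_n$ are bounded uniformly up to $t_*$. Starting
the recursion shortly before $t_*$, we obtain $T>t_*$ and $R$ such that $B_n\le C$
and $1/R\le r_n\le R$ for $n\tau\le T$. In particular, $\eps\le C\tau$ in
Proposition~\ref{P:MAX}.
\medskip

\textbf{Step 2.} On a component $I$ of the contact set let $r_I:=\inf_Ir_n$ and
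$$
  P_n:=\frac{r_I\pi}{\tau},\qquad S_n:=\frac{L}{\tau r_I},\qquad
  \mu:=\frac{S_n}{P_n}=-\frac{\gamma}{r_I^2}.
$$
Put $P_n=S_n=0$ elsewhere. On $I$ we have $r_n,a=r_I+O(\tau)$, and so
\begin{equation}\label{E:MU}
  |\mu|\le1+C\tau,\qquad
  d\tilde u_n=\Big(\frac{\mu^2-1}\tau+O(1)\Big)dr_n,\qquad
  d\tilde w_n=\Big(-\frac{2\mu}\tau+O(1)\Big)dr_n .
\end{equation}

Let $v_n:=(u_n,w_n)$, $\tilde v_n:=(\tilde u_n,\tilde w_n)$, and
$$
  Q_n:=\int r_n(\tilde u_n-u_n)\,dy=\frac1\tau\int\pi\,d(r_na)
  \ge\frac12\int P_n\,dr_n .
$$
The case of equality in \eqref{E:POLAR} gives
$\|v_{n+1}\|_2^2+\|\tilde v_n-v_n\|_2^2+2Q_n/\tau=\|v_n\|_2^2$. Thus
\begin{equation}\label{E:ENERGY}
  \sum_n\|\tilde v_n-v_n\|_2^2\le C,\qquad
  \sum_n\int P_n\,dr_n\le2\sum_nQ_n\le C\tau .
\end{equation}

We write $e_n$ for any functions with $\|e_n\|_\infty\le C\tau$ and
$\sum_n\|e_n\|_1\to0$. By \eqref{E:ENERGY}, terms of size
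$C\tau(|\tilde v_n-v_n|+\tau)$ are of this type. The definitions of $\pi,L$ and
\eqref{E:TRANSPORT} now give $r_{n+1}=r_n+\tau u_n+e_n$ and
\begin{equation}\label{E:DISCRETE}
\begin{aligned}
  \tilde u_n&=u_n-P_n'+e_n, & u_{n+1}&=\tilde u_n+\tau w_n^2/r_n+e_n,\\
  \tilde w_n&=w_n-S_n'+e_n, & w_{n+1}&=\tilde w_n-\tau u_nw_n/r_n+e_n .
\end{aligned}
\end{equation}

\textbf{Step 3.} By \eqref{E:DISCRETE}, the functions $\Theta_n:=\sum_{k<n}P_k$ and
$\Sigma_n:=\sum_{k<n}S_k$ are uniformly Lipschitz in $y$. Moreover $\Theta_n$ and
$2\Theta_n+\Sigma_n$ are nondecreasing in $n$. By Helly's theorem, a subsequence
converges for every $t$, uniformly in $y$, to limits $\Theta(t),\Sigma(t)$. The
summed source terms are bounded in $BV$ and uniformly Lipschitz in time, so we may
assume that they converge too. Then $(r_n,u_n,w_n)$ converges weakly for every $t$,
and strongly because of the $BV$ bound. We obtain \eqref{E:COULOMB} with
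$P:=\partial_t\Theta$ and $S:=\partial_t\Sigma$.
\medskip

\textbf{Step 4.} For a smooth, compactly supported vector field $\varphi$, both maps
$C\,\id\pm\varphi$ are monotone if $C$ is large. By \eqref{E:POLAR}, the $n$th
projection changes $\int\varphi\cdot\bv\,d\varrho$ by at most $CQ_n$, and the sum of
these changes vanishes as $\tau\to0$. By strong convergence, the limit satisfies the
continuity equation and
$$
  \partial_t(\varrho\bv)+\nabla\cdot(\varrho\bv\otimes\bv+\mathbf R)=0,
$$
where $\mathbf R$ is $\varrho$ times the covariance of $(u,w)$ given $r$, in the polar
frame. Since $\mathbf R$ is positive semidefinite and compactly supported, testing
with $x$ shows that $\nabla\cdot\mathbf R=0$ only if $\mathbf R=0$. Finally,
$u=\partial_tr$ is a function of $r$ for a.e.\ $t$, because two Lipschitz functions of
time have the same derivative a.e.\ on the set where they agree. \qed

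\subsection{Proof of Theorem~\ref{T:SLIP}}

\textbf{Step 1.} We mark the free flow by a superscript $\fr$. Let $\bar r(y)$ be the
initial radius, and let $\bar r(y_*)=R_*$. Put $\ell:=rw$ and $z:=r(u-w)$. Near $y_*$
we have
$$
  r^\fr\partial_yr^\fr=\bar r\bar r'(1+t\lambda_1)(1+t\lambda_2),\qquad
  \partial_y\ell^\fr=\bar r\bar r'\curl\bar\bv .
$$
At $(t_*,y_*)$ this gives $\partial_yr^\fr=0$,
$r^\fr\partial_yu^\fr=\bar r\bar r'(\lambda_1-\lambda_2)$, and
$$
  z_*:=\partial_yz^\fr(t_*,y_*)
  =\bar r\bar r'\big(|\omega|-(\lambda_2-\lambda_1)\big).
$$
Fix a small closed interval $Y$ around $y_*$ on which $\partial_yu^\fr\le-c_0<0$ and
$\partial_y\ell^\fr<0$ for $t$ near $t_*$. Since $\lambda_1''>0$, for small $t-t_*>0$
the set $N_t:=\{\partial_yr^\fr(t)<0\}$ is an interval around $y_*$, and
$\partial_yr^\fr(t)>0$ outside its closure.

We claim that all contact sets up to time $T:=t_*+\delta$ lie in a fixed compact
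subset of the interior of $Y$, if $\delta$ is small. Choose a small open interval
$Y_0\ni y_*$, and then $\delta$ so that the free flow is nonsingular outside $Y_0$ up
to time $T$. Let $Y_n$ be the smallest interval containing $Y_0$ and all contact sets
before step $n$. Outside $Y_n$ the motion has been free, so $u_n$ and $w_n/r_n$ are
Lipschitz functions of the strictly increasing function $r_n$.

If a contact component $I$ missed $Y_n$, then \eqref{E:MAX} would give
$\osc_Ir_n\le C'\tau\osc_Ir_n$, which is absurd for small $\tau$. So each component
meets $Y_n$, and it satisfies $\osc_Ir_n\le C\tau$. There is no contact before time
$t_*-\delta$, and radii move by at most $C\tau$ per step. Hence
$$
  \osc_{Y_n}r^\fr(t_*)\le\osc_{Y_0}r^\fr(t_*)+C\delta,
$$
with $C$ independent of $Y_0$ and $\delta$. As $r^\fr(t_*)$ is strictly increasing,
the claim follows. From now on we work on $Y$, along a subsequence as in
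Theorem~\ref{T:FRICTION}.
\medskip

\textbf{Step 2.} We show that $\ell(t)$ and $u(t)$ are nonincreasing for
$t\ge t_*-\delta$. The functional
$$
  \M(f):=\iint_{y_1<y_2}\big(f(y_2)-f(y_1)\big)_+^3\,dy_1\,dy_2
$$
is convex, and it is $L^1$-Lipschitz on uniformly bounded sets. It does not increase
when a nonincreasing function is added to $f$. For continuous $f\in BV$, its
$L^2$-gradient has Stieltjes measure $\chi_f\,df$, where
$$
  \chi_f(y):=6\int_{y_1<y}\big(f(y)-f(y_1)\big)_+dy_1
   +6\int_{y_2>y}\big(f(y_2)-f(y)\big)_+dy_2 .
$$
We have $\ell_{n+1}=r_n\tilde w_n=\ell_n-(r_IS_n)'$, and
$S_n\,d\ell_{n+1}\le CP_n\,dr_n$ by \eqref{E:MU}. Convexity and an integration by
parts give
$$
  \M(\ell_{n+1})-\M(\ell_n)\le\int\chi_{\ell_{n+1}}r_IS_n\,d\ell_{n+1}
  \le C\int P_n\,dr_n .
$$
By \eqref{E:ENERGY}, $\M(\ell(t))=0$. So $\ell(t)$ is nonincreasing, and it is positive
because it equals $\ell^\fr$ near the ends of $Y$. Then $w$ and $w^2/r$ are
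nonincreasing too.

In \eqref{E:DISCRETE} we may replace $\tau w_n^2/r_n$ by the integral of $w^2/r$ over
the timestep, at the cost of a term $e_n$. Since \eqref{E:MU} gives
$P_n\,d\tilde u_n\le-P_n|d\tilde u_n|+CP_n\,dr_n$, the same argument yields
\begin{equation}\label{E:CHI}
  \M(u(t))=0,\qquad\sum_n\int\chi_{\tilde u_n}P_n\,|d\tilde u_n|\longrightarrow0 .
\end{equation}
In particular, $dr(t)$ is nonincreasing in time, and $r(t)$ is Lipschitz on $Y$.
\medskip

\textbf{Step 3.} We sum by parts in $\sum_{k<n}\int P_k\,dr_k$ and pass to the limit.
By \eqref{E:ENERGY},
$$
  \int\Theta(t)\,dr(t)-\int_0^t\!\int\Theta(s)\,du(s)\,ds=0 .
$$
As $du\le0$, we conclude that $\partial_yr(t)=0$ a.e.\ on $\{\Theta(t)>0\}$. In
particular, $\Theta(t_*)=0$. On $\{\Theta(t)=0\}$, the functions $\Theta(s),\Sigma(s)$
vanish for all $s\le t$, so almost every label in this set has moved freely. Therefore
$r(t)$ is locally constant on the open set $\{r(t)\ne r^\fr(t)\}$.

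Let $t>t_*$. In $N_t$ the functions $r(t)$ and $r^\fr(t)$ agree in at most one point,
so $r(t)$ is constant there. Let $K_t=[y_-(t),y_+(t)]$ be the level set of $r(t)$
containing $N_t$. Every component of $\{r(t)\neq r^\fr(t)\}$ has equal values of
$r^\fr(t)$ at its ends. It therefore meets $N_t$ and lies in $K_t$. Outside $K_t$ we
thus have $r(t)=r^\fr(t)$ and $\Theta(t)=0$.

The intervals $K_t$ increase with $t$ and shrink to $y_*$ as $t\downarrow t_*$. The
endpoints $y_\pm(t)$ are continuous, since they are the unique solutions of
$r^\fr(t,y)=r(t,y_*)$ on the two increasing branches of $r^\fr(t)$. Hence $u(t)$ is
constant in $K_t$ for a.e.\ $t$. Put
$$
  U(t):=u^\fr(t_*)+\int_{t_*}^t\frac{w^2}r\,ds,\qquad
  u_*(t):=\frac1{|K_t|}\int_{K_t}U(t)\,dy .
$$
The function $u_*$ is continuous and locally of bounded variation. Since
$u=U-\partial_y\Theta$, for a.e.\ $t$ we have
$$
  \Theta(t,y)=\int_{y_-(t)}^y\big(U(t)-u_*(t)\big)\quad\text{in $K_t$.}
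$$
The right-hand side is continuous and $\Theta$ is monotone in $t$, so this holds for
all $t\in(t_*,T)$. Thus $u(t)=u_*(t)$ in $K_t$, and $\Theta$ is continuous. By
monotonicity, $\Theta_n\to\Theta$ uniformly on compact subsets of $[0,T)\times Y$.
With \eqref{E:DISCRETE} and the $BV$ bound, this implies that
$\|\tilde u_n-u(n\tau)\|_1\to0$ uniformly there.
\medskip

\textbf{Step 4.} Fix $t_1\in(t_*,T)$ and $\eta>0$, and let
$O_n:=\{\Theta_{n+1}\ge\eta\}$. We claim that
\begin{equation}\label{E:INSIDE}
  \sum_{n\tau\le t_1}\int_{O_n}P_n\,|d\tilde u_n|\longrightarrow0 .
\end{equation}
By Step~3, there are $t_0>t_*$ and $\eta'>0$ such that, for small $\tau$, any
$y\in O_n$ satisfies $n\tau\ge t_0$ and $[y-\eta',y+\eta']\subset K_{n\tau}$. With
$c_n:=u_*(n\tau)$, it follows that
$$
  \chi_{\tilde u_n}\ge6\eta'|\tilde u_n-c_n|-o(1)\quad\text{on $O_n$.}
$$
So for any $\kappa>0$, the part of \eqref{E:INSIDE} where $|\tilde u_n-c_n|\ge\kappa$
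vanishes in the limit, by \eqref{E:CHI}.

For the other part, let $\Psi(0)=0$ and $\Psi'(s)=\max\{-\kappa,\min\{s,\kappa\}\}$.
Convexity, \eqref{E:MU}, and \eqref{E:DISCRETE} show that
\begin{align*}
  \int_{|\tilde u_n-c_n|<\kappa}P_n\,|d\tilde u_n|
  &\le\int\Psi(u_n-c_n)\,dy-\int\Psi(u_{n+1}-c_{n+1})\,dy\\
  &\quad+\kappa\big(C\tau+|c_{n+1}-c_n|\big)+C\int P_n\,dr_n+\|e_n\|_1 .
\end{align*}
The sum over $t_0\le n\tau\le t_1$ is at most $C(t_0,t_1)\kappa+o(1)$. This proves
\eqref{E:INSIDE}.
\medskip

\textbf{Step 5.} Let $D_n:=r_I(P_n-S_n)$, $E_n:=\sum_{k<n}D_k$, and
$\tilde z_n:=r_n(\tilde u_n-\tilde w_n)$. Then
\begin{equation}\label{E:Z}
  \tilde z_n=z_n-D_n'+e_n,\qquad z_{n+1}=\tilde z_n+\tau(u_n^2+w_n^2)+e_n .
\end{equation}
Hence $E_n$ converges to some $E$, with $0\le E\le C\Theta$ by \eqref{E:MU}, and
$$
  z(t)=\zeta(t)-\partial_yE(t),\qquad
  \zeta(t):=z^\fr(t_*)+\int_{t_*}^t(u^2+w^2)\,ds .
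$$
Let $Z$ be a primitive of $\zeta(t_1)$ on $K:=K_{t_1}$. We claim that
\begin{equation}\label{E:ENV}
  \text{$Z-E(t_1)$ is the convex envelope of $Z$ on $K$.}
\end{equation}
This function lies below $Z$. It is convex, because $z=ru_*-\ell$ is nondecreasing in
$K$. So if \eqref{E:ENV} fails, then after subtracting an affine function from $Z$ we
have $Z\ge0$ and $\min_K(Z-E(t_1))=-4\eta<0$.

Put $\Gamma_n:=\int_{n\tau}^{t_1}(u^2+w^2)\,ds$. Let $Z_n$ be the primitive of
$\tilde z_n+\Gamma_n$, with the same affine function subtracted, that agrees with $Z$
at $y_-:=y_-(t_1)$. Put $Z_{-1}:=Z$. Since $\Theta(t_1,y_-)=0$, we obtain from
\eqref{E:Z} that
$$
  Z_n=Z_{n-1}-D_n+\epsilon_n,\qquad\sum_{n\tau\le t_1}\|\epsilon_n\|_\infty\to0 .
$$

For $|c|\le\eta$, let $h_n(c)$ be the minimum of $Z_n(y)-c(y-y_-)$ over $K$, and let
$y_n(c)$ be the leftmost minimizer. Then $h_{-1}\ge-\eta$, while
$h_n\le-3\eta+o(1)$ for $n=\lfloor t_1/\tau\rfloor$. Moreover
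$h_{n-1}-h_n\le D_n(y_n(c))+\|\epsilon_n\|_\infty$. Therefore
\begin{equation}\label{E:DROP}
  \sum_{n\colon h_n(c)<-2\eta}(D_n)_+(y_n(c))\ge\eta-o(1),
\end{equation}
uniformly in $c$.

If $h_n(c)<-2\eta$, then $E_{n+1}(y_n(c))>\eta/2$. So $y_n(c)$ belongs to the set $O_n$
of Step~4, defined with $\eta/C$ in place of $\eta$, and hence to the interior of
$K_{n\tau}$. There $\Gamma_n$ is nonincreasing, because at all later times $u$ is
constant and $w>0$ is nonincreasing. For two such slopes $c_1<c_2$, the first-order
conditions give
$$
  c_2-c_1\le\tilde z_n(y_n(c_2))-\tilde z_n(y_n(c_1)),\qquad y_n(c_1)\le y_n(c_2).
$$
Thus $y_n$ maps the Lebesgue measure on these slopes to a measure bounded by
$(d\tilde z_n)_+$. Integrating \eqref{E:DROP} in $c$, we find
$$
  2\eta^2-o(1)\le\sum_{n\tau\le t_1}\int_{O_n}(D_n)_+\,(d\tilde z_n)_+ .
$$

On the other hand, $D_n=r_I(1-\mu)P_n$, and \eqref{E:MU} gives
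$$
  d\tilde z_n=\Big(r_n\frac{\mu^2+2\mu-1}\tau+O(1)\Big)dr_n .
$$
For $|\mu|\le2$ we have $(1-\mu)_+(\mu^2+2\mu-1)_+\le2|1-\mu^2|$. Hence
$$
  (D_n)_+(d\tilde z_n)_+\le CP_n|d\tilde u_n|+CP_n\,dr_n .
$$
This contradicts \eqref{E:INSIDE} and \eqref{E:ENERGY}, so \eqref{E:ENV} holds.
\medskip

\textbf{Step 6.} It remains to find the sign of $d\zeta$. Since $du\le0$, we have
\begin{equation}\label{E:DU}
  \int_{t_*}^t|du(s)|\,ds=dr(t_*)-dr(t)\le dr^\fr(t_*).
\end{equation}
Recall that $\partial_yr^\fr(t_*,y_*)=0$ and $d(w^2)\le0$. It follows that
\begin{equation}\label{E:UPPER}
  d\zeta(t)\le\big(z_*+o(1)\big)\,dy\quad\text{in $K_t$, as $t\downarrow t_*$,}
\end{equation}
uniformly among all limits.

If $z_*<0$, then $Z$ is concave on $K_t$ for small $t-t_*$. Its convex envelope is
affine, so $z(t)$ and $w(t)$ are constant in $K_t$. Together with
Theorem~\ref{T:FRICTION}, this proves (1).

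Now let $z_*>0$. By \eqref{E:ENV}, in the interior of $K_t$ the nondecreasing function
$z(t)$ is locally constant where $E(t)>0$ and equals $\zeta(t)$ elsewhere. So
\eqref{E:UPPER} gives $|dw(t)|\le C\,dy$ there. The same bound holds outside $K_t$,
where the motion is free.

The jumps of $w(t)$ at $y_\pm(t)$ are at most $C|K_t|$, since $w(t)$ is monotone and
equals $w^\fr(t)$ outside $K_t$. The jumps of $u(t)$ at these points are at least
$c_0|K_t|/2$, since $dU\le-c_0\,dy$ and $u_*$ is the mean of $U$. Therefore
$|dw|\le C(dy+|du|)$ on $Y$. With \eqref{E:DU} we obtain
$$
  d\zeta(t)\ge\big(z_*-o(1)\big)\,dy\quad\text{in $K_t$.}
$$
So $Z$ is strictly convex for small $t-t_*$, and \eqref{E:ENV} forces $E(t)=0$.
Because $|S_n|\le(1+C\tau)P_n$ and $r_I\ge1/R$, this means that $S=P$. Moreover
$z(t)=\zeta(t)$ is strictly increasing in $K_t$, so $w(t)$ is strictly decreasing there
while $r(t)$ is constant. By Theorem~\ref{T:FRICTION}, the limit is not a weak
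solution. This proves (2). \qed

\end{document}
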